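# On Scaling Rules for Latency of Message-Passing Polar Decoders on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that belief propagation needs polynomially many parallel steps to decode a polar code on the binary erasure channel for which the code was constructed. Let the code have length $N$ and rate bounded away from zero, let its message bits occupy the synthetic channels with erasure probability below $\theta\le 1/2$, and put $M=N/\log(1/\theta)$. With high probability, message passing on Arıkan's factor graph recovers only a vanishing fraction of the message in $M^{0.72}$ rounds. This holds for every schedule and any number of processors, even if $N^{o(1)}$ variables are guessed for free. Conversely, $M^{0.726}$ rounds recover the whole message with probability at least $1-N\theta-o(1)$. Under the usual assumption that the scaling exponent $\mu$ exists, both exponents become $1-1/\mu$. Thus about $N^{0.36}$ rounds are needed at every fixed positive rate below capacity, and about $N^{0.72}$ for the standard capacity-approaching construction. For the latter, the least area-time product of a fully parallel message-passing decoder lies between $\Omega(N^{1.72})$ and $O(N^{1.726})$.

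## I. Introduction

Blake and Kschischang [1] studied polar codes [2] in the Thompson VLSI model and gave mesh circuits that encode and decode with energy close to $N^{3/2}$. Their encoder takes about $\sqrt N$ clock cycles. Their decoder takes about $N^{3/2}$, and saves energy only by keeping nearly all of the circuit idle. They attribute the difference to the serial nature of successive cancellation.

The standard remedy is belief propagation on the same graph [3], [4], which updates all variables at once. Since the graph has diameter $O(\log N)$, one might hope for polylogarithmic latency. We prove that on the binary erasure channel (BEC) the latency is polynomial, and we locate its exponent.

Construct a polar code for a given BEC by using the synthetic channels with erasure probability below a threshold $\theta\le1/2$. Suppose that the rate is bounded away from zero, and let $M=N/\log(1/\theta)$. Theorem 1 shows that, with high probability, $M^{0.72}$ rounds of message passing recover only $o(N)$ message bits and $o(N)$ erased code bits. The schedule may depend on the erasure pattern, and no complexity assumption is made. Theorem 2 shows that a pruned successive cancellation schedule nearly attains this bound. Two cases are of particular interest.

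| Construction | $M$ | Rounds necessary | Rounds sufficient |
|---|---|---|---|
| Fixed rate $0<R<C$ | $N^{1/2+o(1)}$ | $N^{0.36}$ | $N^{0.363}$ |
| Fixed error bound $P_{\mathrm e}$, with $\theta=P_{\mathrm e}/N$ | $N^{1-o(1)}$ | $N^{0.72}$ | $N^{0.726}$ |

If the scaling exponent $\mu$ exists, the number of rounds is $M^{1-1/\mu+o(1)}$. No schedule then beats pruned successive cancellation by a polynomial factor.

The proof exploits the recursive structure of the code. Until one constituent code has contributed, later constituents see channels slightly worse than those they were designed for. They then return no information at all, and so obstruct the constituents after them. Decoding must therefore cross the recursion tree from left to right.

The results concern the BEC, codes constructed for the channel actually used, and decoders that pass messages on Arıkan's graph. Some restriction on the decoder is necessary, because erasure decoding by linear algebra has polylogarithmic depth.

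Section II reviews earlier work and Section III defines the model. Section IV proves the lower bound. Section V gives upper bounds, including a mesh circuit. Section VI derives the consequences for energy, and Section VII lists open questions.

*Notation:* Logarithms are to base 2, and spans are over $\mathbb F_2$. Binary words are concatenated by juxtaposition, and $|\omega|$ is the length of $\omega$. "Before" and "after" refer to lexicographic order, while $p'\ge p$ means inequality in every coordinate. Asymptotic statements are for $N=2^n\to\infty$.

## II. Prior Related Work

Alamdar-Yazdi and Kschischang [5] shortened successive cancellation by pruning constituent codes of rate zero and one. The closest work to ours is that of Mondelli, Hashemi, Cioffi and Goldsmith [6]. They proved that this decoder has latency $O(N^{1-1/\mu})$ when $\theta=P_{\mathrm e}/N$ and $\mu$ is an upper bound on the scaling exponent. They left rigorous lower bounds as an open problem. Our upper bound adapts their count and also prunes very reliable nodes, as in [7].

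Hussami, Korada and Urbanke [4] observed that successive cancellation is one schedule of belief propagation. Other schedules and shortcuts appear in [8], [9]. Eslami and Pishro-Nik [10] studied stopping sets of the polar graph and belief propagation with guessing. We know of no earlier superlogarithmic latency bound that holds for every schedule on this graph.

For several sparse-graph ensembles on the BEC, Sason and Wiechman [11] proved that the number of iterations is at least proportional to the reciprocal gap to capacity. Our bound grows polynomially with $N$ even at a fixed gap. Blake [12] recently obtained decoders that are optimal in both energy and time, up to polylogarithmic factors, using expander codes.

It is a familiar principle that a good code gives almost no extrinsic information on a channel worse than its design channel [13]. We need a version in which it gives exactly none. For this we use the sharp threshold theorem of Friedgut and Kalai [14]. Sharp thresholds were applied to erasure decoding in [15], and were studied for polar subchannels in [16]. Our numerical exponents come from [17], [18].

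## III. Computational Model

### A. Codes and Rounds

**Definition 1.** The *polar graph* of depth $n$ has a *node* for each binary word $\omega$ with $|\omega|\le n$. Node $\omega$ holds *variables* $x_\omega(p)$, one for each *position* $p\in\{0,1\}^{n-|\omega|}$. A *butterfly* at $\omega$ relates four variables by
$$x_{\omega0}(p)=x_\omega(0p)+x_\omega(1p),\qquad x_{\omega1}(p)=x_\omega(1p).\tag{1}$$
The variables of the root are the *code bits*. The single variable of a leaf $\omega$ is written $u_\omega$.

This is Arıkan's graph with the bit reversal omitted. We regard every variable as a linear form in the code bits. Iterating (1) gives
$$x_{\omega\rho}(p)=\sum_{\rho'\ge\rho}x_\omega(\rho'p),\qquad x_\omega(p)=\sum_{p'\ge p}u_{\omega p'}.\tag{2}$$
In particular, the variables of a node and the leaves below it are two bases of the same space.

Define $Z_\omega(y)$ by $Z_\emptyset(y)=y$, $Z_{\omega0}=2Z_\omega-Z_\omega^2$ and $Z_{\omega1}=Z_\omega^2$. The channel is a BEC with a fixed erasure probability $z\in(0,1)$ and capacity $C=1-z$.

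**Definition 2.** Let $0<\theta\le1/2$. In a *$\theta$-polar code*, leaves with $Z_\omega(z)<\theta$ carry message bits and leaves with $Z_\omega(z)>\theta$ are frozen to zero. Ties are broken arbitrarily. We put $M=N/\log(1/\theta)$.

Throughout, $\theta$ may depend on $N$, and the rate is bounded away from zero. For large $N$, some message leaf then has at most $0.6n$ ones. Its erasure probability is at least $z^{N^{0.6}}$, so $N^{1/3}\le M\le N$.

**Definition 3.** Initially the unerased code bits and the frozen leaves are *known*. In one *round*, every butterfly makes known those of its variables that lie in the span of its previously known variables. A decoder with $G$ *guesses* also knows initially a set of at most $G$ further variables, which may be chosen after seeing the erasures.

On the BEC, a sum-product or min-sum message is either blank or indicates a value deduced by this rule. Anything found in $t$ parallel steps of any schedule is therefore known after $t$ rounds. A sweep through all stages costs $O(n)$ rounds, as does decoding one of the rate-zero, rate-one, repetition or single-parity-check nodes of [5], [8].

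Guesses model a decoder that tries all values of $G$ variables in parallel. They also cover $G$ additional parity checks on the message, such as a CRC, since these can determine at most $G$ further message bits in total.

### B. Erasure Sets

If $\omega'1$ is a prefix of $\omega$, we call $\omega'0$ a *left branch* of $\omega$. If $\omega'0$ is a prefix of $\omega$, we call $\omega'1$ a *right branch* of $\omega$.

Let $\mathcal E_\emptyset$ be the set of erased positions. Put $p\in\mathcal E_{\omega0}$ if at least one of $0p,1p$ is in $\mathcal E_\omega$, and $p\in\mathcal E_{\omega1}$ if both are. These are the erasures met by successive cancellation. For a fixed $\omega$, positions belong to $\mathcal E_\omega$ independently with probability $Z_\omega(z)$.

**Lemma 1.** *Let $v$ be a vector supported on $\mathcal E_\omega$. There is an assignment of the code bits, supported on the erased positions, under which $x_\omega=v$ and all variables of the left branches of $\omega$ vanish.*

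*Proof:* We use induction on $|\omega|$, the case of the root being trivial. If $\omega=\omega'1$, set $x_{\omega'}(0p)=x_{\omega'}(1p)=v(p)$, which gives $x_{\omega'0}=0$. If $\omega=\omega'0$, place each nonzero $v(p)$ at one of $0p,1p$ that belongs to $\mathcal E_{\omega'}$, with zeros elsewhere. In both cases $x_{\omega'}$ is supported on $\mathcal E_{\omega'}$. ∎

### C. The Speed of Polarization

**Definition 4.** The *growth rate* of a sequence $a_i$ is $\limsup_i i^{-1}\log a_i$. Put
$$\Phi_{i,s}(y)=\sum_{|\omega|=i}\bigl(Z_\omega(y)(1-Z_\omega(y))\bigr)^s .$$
Let $\beta(y)$ be the growth rate of $\Phi_{i,1}(y)$, and let $\beta_*=\inf_{0<y<1}\beta(y)$.

We use two published bounds, valid for each fixed $y\in(0,1)$. The quantity $2^{-i}\Phi_{i,1}(y)$ is $\Omega(2^{-i/3.579})$ by [17]. It is $O(2^{-i/3.639})$ by [18] (see [6, Lemma 1 and Remark 2]). Hence
$$0.72<\beta_*\le\beta(z)<0.726.\tag{3}$$

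**Lemma 2.** *For each $0<s\le1/4$ there is an $a\in(0,1/2)$ with the following property. For every $y\in(0,1)$, both $\Phi_{i,s}(y)$ and*
$$U_i(y)=\#\{\omega\in\{0,1\}^i:\ a<Z_\omega(y)<1-a\}$$
*have growth rate $\beta(y)$.*

*Proof:* See Appendix A. ∎

The scaling assumption [17, Assumption 1] says that, from every starting value, the fraction of the $Z_\omega$ in any fixed interior interval decays as $2^{-i/\mu}$. By Lemma 2 it implies $\beta_*=\beta(z)=1-1/\mu$. Our theorems do not use this assumption.

## IV. Message-Passing Decoders Lower Bound

In this section we fix $0<\beta<\beta_*$, an integer $b\ge1$, and a number of guesses $1\le G=N^{o(1)}$. We take $n$ sufficiently large.

### A. Blocks and Checkpoints

Choose $\beta'<\beta_*$ and $\epsilon\in(0,1/2)$ with $(1-2\epsilon)\beta'>\beta$. Set
$$k=\lceil\log(n^2G)\rceil,\qquad \tau=2^{-2k-1},\qquad m=\lfloor\log M-\sqrt{kn}\rfloor,\qquad t_0=\lceil M^\beta\rceil .$$
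Then $k=o(n)$ and $k=o(n-m)$. Also $\tau\to0$, $\tau=N^{-o(1)}$, and $m=(1-o(1))\log M\ge n/4$.

**Definition 5.** A *port* is a node of depth $m$. For $w\in\{0,1\}^{n-m}$, *block* $w$ consists of the variables of depth at most $m$ whose positions end in $w$. We let $D$ be the set of ports $\alpha$ with $Z_\alpha(z)\ge\tau$.

The blocks are disjoint polar graphs of depth $m$ with independent erasures. Leaf $\alpha$ of block $w$ is the variable $x_\alpha(w)$.

**Definition 6.** A word is *$\eta$-steady* if $Z_\omega(z)\in[\eta,1-\eta]$ for every prefix $\omega$ of it.

**Lemma 3.** *There is an $\eta\in(0,1/4)$ such that, for all large $\ell$, at least $2^{\beta'\ell}$ words of length $\ell$ begin with $0^b$ and are $\eta$-steady.*

*Proof:* See Appendix A. ∎

Fix this $\eta$. A steady word stays steady if we append $0$ when its value $Z_\omega(z)$ is at most $1/2$, and $1$ otherwise. Take the steady words of length $\lfloor(1-2\epsilon)m\rfloor$ that begin with $0^b$, and extend each in this way to length $\lfloor(1-\epsilon)m\rfloor$. The resulting nodes, in lexicographic order, are the *checkpoints* $c_1,c_2,\ldots$. By Lemma 3 there are at least $2t_0+1$ of them.

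A run of $r$ equal letters in a steady word satisfies $(1-\eta)^{2^r}\ge\eta$. Its length is therefore at most a constant $d$. Define the constants
$$g=2^{d+1},\qquad \Delta=\frac{(\eta/2)^g}{3g}.$$

### B. Constituent Codes on a Worse Channel

**Lemma 4.** *There is a constant $\gamma>0$ such that the following hold for all $0<y<1-\Delta$.*

*(a) If $\rho$ contains the pattern $10$ at least $\sqrt n$ times and $Z_\rho(y)\ge\tau$, then $1-Z_\rho(y+\Delta)\le N^{-2}$.*

*(b) If $\epsilon n/4\le h\le n$, then*
$$\sum_{|\rho|=h,\ Z_\rho(y)\ge\tau}\bigl(1-Z_\rho(y+\Delta)\bigr)\le N^{-\gamma}.$$

*Proof:* See Appendix B. ∎

**Definition 7.** Consider a polar graph of depth $h\in[\epsilon n/4,n]$ and a number $0<y<1-3\Delta$. Define two sets of leaves,
$$\mathcal F=\{\rho:Z_\rho(y)\ge\tau\}\ \subseteq\ \mathcal F^+=\{\rho:Z_\rho(y+\Delta)\ge\tau\}.$$
A *check* is a nonzero sum of leaves in $\mathcal F^+$, written as a sum of root variables. A set $I$ of root positions is *quiet* if every check involves at least two positions outside $I$.

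**Lemma 5.** *Let $I$ contain each root position independently with probability $1-y-3\Delta$.*

*(a) The set $I$ is quiet with probability at least $1-N^{-\gamma}/\Delta$.*

*(b) For each leaf $\rho\notin\mathcal F$, the probability that $u_\rho$ is spanned by the root variables in $I$ and the leaves in $\mathcal F$ is at most $1-\Delta+N^{-\gamma}$.*

*Proof:* Enlarge $I$ to $I'$ by adding each missing position independently with probability $\Delta/(y+3\Delta)\ge\Delta$. Regard the complement of $I'$ as the erasure pattern of a BEC with parameter $y+2\Delta$.

Suppose that a check is supported on $I'$, and let $\rho$ be its last leaf. Then $u_\rho$ is spanned by unerased bits and earlier leaves. By Lemma 1, $\mathcal E_\rho$ must be empty, an event of probability $1-Z_\rho(y+2\Delta)$. Lemma 4(b), applied at $y+\Delta$, gives
$$\Pr[I'\text{ supports a check}]\le N^{-\gamma}.\tag{4}$$
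Given any $I$ that is not quiet, $I'$ supports a check with probability at least $\Delta$. This proves (a).

For (b), call a form a *witness* if it equals $u_\rho$ plus a sum of leaves in $\mathcal F$. The event in (b) says that $I$ supports a witness. Witnesses are nonzero, and two distinct witnesses differ by a check. So if $I'$ supports no check, it supports at most one witness. Given $I'$, the support of that witness lies in $I$ with probability at most
$$\frac{1-y-3\Delta}{1-y-2\Delta}\le1-\Delta.$$
Adding (4) proves (b). ∎

### C. Checkpoints Obstruct the Decoder

In this subsection and the next we work inside one block, viewed as a polar graph of depth $m$.

Fix a checkpoint $c$. Let $V$ be the span of the unerased code bits and all variables of the left branches of $c$. For each right branch $\sigma$ of $c$, put
$$I_\sigma=\{p:x_\sigma(p)\in V\}.$$
Let $V_\sigma$ be the span of the variables $x_\sigma(p)$, $p\in I_\sigma$, and the leaves of $D$ below $\sigma$.

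We apply Definition 7 to the subtree of $\sigma$ with $y=Z_\sigma(z)$. This is permitted because the subtree has depth at least $\epsilon m$, and $y\le1-\eta<1-3\Delta$. The set $\mathcal F$ then consists of the leaves of $D$ below $\sigma$.

**Lemma 6.** *The set $I_\sigma$ can be coupled with the random set $I$ of Lemma 5 so that $I_\sigma\subseteq I$.*

*Proof:* Write $\sigma=\omega1$, where $\omega0$ is a prefix of $c$. Runs in $c$ have length at most $d$. Hence every left branch of $c$ is either a left branch of $\omega$, or lies in the subtree of one of the nodes $\omega01^i0$ with $0\le i\le d$.

Write positions of $\sigma$ as $pp'$ with $|p|=d+1$. The $g$ positions with a common $p'$ form a *group*. There are two ways in which a position can be excluded from $I_\sigma$.

First, suppose that $pp'\in\mathcal E_\sigma$. Apply Lemma 1 at $\omega$ to the indicator of $\{0pp',1pp'\}$. The resulting assignment has $x_{\omega0}=0$, so every form in $V$ vanishes on it. It also has $x_\sigma(pp')=1$. Thus $pp'\notin I_\sigma$.

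Second, suppose that $1pp'\in\mathcal E_\omega$ for all $g$ choices of $p$. Apply Lemma 1 to the indicator of these $g$ positions. Both $x_{\omega0}$ and $x_\sigma$ then equal the indicator of the group. This indicator does not depend on the first $d+1$ letters, so $x_{\omega01^i0}=0$ for $0\le i\le d$. Again every form in $V$ vanishes, and the whole group is excluded from $I_\sigma$.

Let $X$ be the subset of a group excluded in these two ways. Let $\mathcal U$ be an increasing family of subsets of the group that contains the full set but not the empty set. Write $P_y$ for the product measure of density $y$. The first kind of exclusion alone gives $X\in\mathcal U$ with probability $P_y(\mathcal U)$.

Now consider the event that all positions $1pp'$, and none of the positions $0pp'$, lie in $\mathcal E_\omega$. It has probability at least $(\eta/2)^g=3g\Delta$. On this event the first kind excludes nothing and the second excludes everything. Therefore
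$$\Pr[X\in\mathcal U]\ge P_y(\mathcal U)+3g\Delta\ge P_{y+3\Delta}(\mathcal U).$$
So $X$ stochastically dominates $P_{y+3\Delta}$, and a monotone coupling exists by Strassen's theorem. Different groups are independent, which completes the proof. ∎

**Definition 8.** The checkpoint $c$ is *firm* if $I_\sigma$ is quiet for every right branch $\sigma$ of $c$. Its *barrier set* $\mathcal B_c$ consists of:

1. the variables of prefixes of $c$, including $c$, that lie in $V$;
2. all variables in the subtrees of left branches of $c$, and all variables strictly below $c$;
3. for each right branch $\sigma$, the variables in its subtree that lie in $V_\sigma$.

By Lemmas 5 and 6,
$$\Pr[c\text{ is not firm}]\le\delta:=nN^{-\gamma}/\Delta.\tag{5}$$
Note that $\mathcal B_c$ contains the unerased code bits, the leaves in $D$, and all leaves before the subtree of $c$.

**Lemma 7.** *Suppose that $c$ is firm.*

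*(a) A round applied to a subset of $\mathcal B_c$ produces nothing outside $\mathcal B_c$, except possibly variables of node $c$.*

*(b) The set $\mathcal B_c$ contains no variable of any later checkpoint.*

*Proof:* If $x_\sigma(p)\in V_\sigma$ for some $p\notin I_\sigma$, then some check has exactly one position outside $I_\sigma$. Firmness rules this out. So a variable of node $\sigma$ lies in $V_\sigma$ exactly when it lies in $V$.

It follows that, for a butterfly at a proper prefix of $c$, each of the four variables belongs to $\mathcal B_c$ exactly when it lies in $V$. For a butterfly in the subtree of a right branch $\sigma$, the same is true with $V_\sigma$. These are subspaces, so such butterflies produce nothing outside $\mathcal B_c$. Every other butterfly, except those at $c$, has all four variables in $\mathcal B_c$. This proves (a).

A later checkpoint has the form $c'=\sigma\rho$, where $\sigma$ is a right branch of $c$ and $|\rho|\ge\epsilon m-1$. Since $\rho$ has bounded runs, it contains $10$ at least $\sqrt n$ times. With $y=Z_\sigma(z)$ we have $Z_\rho(y)\ge\eta\ge\tau$, so Lemma 4(a) gives $1-Z_\rho(y+\Delta)\le N^{-2}$. Each further letter at most doubles $1-Z$. Hence every leaf below $c'$ belongs to $\mathcal F^+$.

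By (2), every variable of $c'$ involves the leaf $c'11\cdots1$. This leaf is not in $D$, since its erasure probability is at most $(1-\eta)^{2^{\epsilon m}}<\tau$. If a variable of $c'$ lay in $V_\sigma$, adding suitable leaves of $D$ to it would therefore give a check supported on $I_\sigma$. This contradicts firmness and proves (b). ∎

### D. The Speed of an Assisted Block

A block may receive help from other blocks through its ports. We bound this help by revealing leaves on a fixed timetable.

**Definition 9.** For $0\le t\le t_0$, let $D_t$ consist of $D$ and all ports before the subtree of $c_{2t+1}$. The *assisted process* in a block starts with the set $K_0$ of unerased code bits and leaves in $D_0$. It obtains $K_t$ by applying one round to $K_{t-1}$ and then adding the leaves in $D_t$.

**Lemma 8.** *Let $0\le t\le t_0$.*

*(a) Each leaf outside $D_t$ lies in $K_t$ with probability at most $1-\Delta/2$.*

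*(b) Each code bit is erased and lies in $K_t$ with probability at most $(1-z)^{2^b-1}+o(1)$.*

*Proof:* The case $t=0$ is trivial, so let $t\ge1$. Let $r_j\ge1$ be the first time at which a variable of $c_j$ is known, with $r_j=\infty$ if there is none.

Suppose that $c_j$ is firm and $t\le\min(r_j,\lceil j/2\rceil)$. For $t'<t$ we have $2t'+1\le j$, so the leaves in $D_{t'}$ belong to $\mathcal B_{c_j}$. Moreover, $K_{t'}$ contains no variable of $c_j$. Lemma 7(a) and induction give $K_{t-1}\subseteq\mathcal B_{c_j}$, and hence
$$K_t\subseteq\mathcal B_{c_j}\cup\{\text{variables of }c_j\}\cup\{\text{leaves in }D_t\}.\tag{6}$$
By Lemma 7(b), it follows that $r_{j'}>t$ for all $j'>j$.

Now fix $t$. Put $j_0=2t$, and let $j_1>j_2>\cdots$ be the indices of the firm checkpoints before $c_{2t}$. Suppose that
$$j_i\text{ exists and }j_i>2(t-i)\qquad\text{for }1\le i\le t.\tag{7}$$
We have $r_{j_t}>0$. If $r_{j_i}>t-i$ with $i\ge1$, the preceding paragraph applies to $c_{j_i}$ at time $t-i+1$ and gives $r_{j_{i-1}}>t-i+1$. Descending to $i=0$ yields $r_{2t}>t$.

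If (7) fails at $i$, then at least $i$ of the $2i-1$ checkpoints immediately before $c_{2t}$ are not firm. Let $L$ be the power of two with $L\le i<2L$. Then at least $L$ of the at most $4L$ checkpoints immediately before $c_{2t}$ are not firm. For each $L$ this has probability at most $4\delta$, by (5) and Markov's inequality. There are at most $n+1$ values of $L$.

Thus (6) holds for $j=2t$, except with probability $(4n+5)\delta=o(1)$. Take $c=c_{2t}$ in the notation of the previous subsection.

A leaf outside $D_t$ lies below a right branch $\sigma$ of $c$ and is not in $D$. Under (6), it can belong to $K_t$ only if it lies in $V_\sigma$. By Lemmas 5(b) and 6, this has probability at most $1-\Delta+N^{-\gamma}$. This proves (a).

Under (6), a code bit in $K_t$ lies in $V$. All left branches of $c$ lie below $0^b$, so $V$ is contained in the span of the unerased bits and the variables of node $0^b$. Those variables are the parities of disjoint sets of $2^b$ code bits. An erased bit lies in this span only if the other $2^b-1$ bits of its set are unerased. This proves (b). ∎

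### E. Latency Lower Bound

**Theorem 1.** *Consider $\theta$-polar codes with rates bounded away from zero, used on the BEC for which they are constructed. Fix $0<\beta<\beta_*$ and $\xi>0$, and let $G=N^{o(1)}$. With probability $1-o(1)$, the following holds for every choice of $G$ guesses: after $\lceil M^\beta\rceil$ rounds, at most $\xi N$ message bits and at most $\xi N$ erased code bits are known.*

*Proof:* Choose $b$ so that $2^{-b}$ and $(1-z)^{2^b-1}$ are both less than $\xi/2$. Run the assisted process in every block, without guesses. Let $B_\alpha(t)$ be the set of blocks whose $K_t$ contains leaf $\alpha$. Call a port *shut* at time $t$ if it is not in $D_t$. We will show that the actual decoder stays within the assisted process in all but $2G$ blocks.

*Step 1: the code below a shut port.* Let $\alpha\notin D$. The *order* of node $\alpha\rho$, and of its variables, is the number of zeros in $\rho$. Variables of order exactly $k$ are called *border* variables.

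By (2), a variable of order $j$ is the sum of $x_\alpha(w)$ over a $j$-dimensional subcube of blocks $w$. The indicator of such a subcube is a polynomial of degree $n-m-j$. By the minimum distance of Reed–Muller codes, any nonzero sum of variables of order at least $j$ involves at least $2^j$ blocks.

A zero at most doubles $Z$, and a one squares it. Since $Z_\alpha(z)<\tau$, a leaf of order at most $2k$ has
$$Z_{\alpha\rho}(z)<(2^{2k}\tau)^{2^{n-m-2k}}=2^{-2^{n-m-2k}}\le\theta .$$
So all frozen leaves below $\alpha$ have order greater than $2k$. A sum of at most $2G+1$ border variables involves at most $(2G+1)2^k\le2^{2k}$ blocks. Consequently:

**(F)** No nonzero sum of at most $2G+1$ border variables below $\alpha$ is spanned by frozen leaves.

*Step 2: a likely event.* With probability $1-o(1)$, the following holds.

**(H)** Whenever $\alpha$ is shut at a time $t\le t_0$, every nonzero sum of at most $2G+1$ border variables below $\alpha$ involves more than $2G+1$ blocks outside $B_\alpha(t)$.

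To see this, it suffices to consider the last time at which $\alpha$ is shut. By Lemma 8(a), blocks belong to $B_\alpha(t)$ independently, each with probability at most $1-\Delta/2$. Fix a sum and $2^k$ of the blocks it involves. The probability that all but $2G+1$ of them lie in $B_\alpha(t)$ is at most
$$N^{2G+1}(1-\Delta/2)^{2^k-2G-1}.$$
There are $N^{O(G)}$ choices of port and sum, while $2^k\ge n^2G$. A union bound proves the claim. From now on we assume (H) and fix any set of guesses.

*Step 3: comparison with the actual decoder.* We list the decoder's deductions round by round, and one at a time within each round. We maintain a set $S$ of exceptional blocks and, for each port $\alpha$, a set $Y_\alpha$ of border variables below it. Initially $S$ consists of the blocks that contain a guess, and each $Y_\alpha$ is empty.

Let $W_\alpha$ be the span of the guesses strictly below $\alpha$. During round $t$, put
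$$P_\alpha=\operatorname{span}\bigl(\{x_\alpha(w):w\in B_\alpha(t)\cup S\}\cup Y_\alpha\bigr),$$
$$Q_\alpha=\operatorname{span}\bigl(\{\text{frozen leaves below }\alpha\}\cup Y_\alpha\bigr).$$
We maintain three invariants.

1. In each block outside $S$, all known variables lie in $K_t$.
2. In the subtree of a shut port $\alpha$, known variables of order at most $k$ lie in $P_\alpha+W_\alpha$. Those of order at least $k$ lie in $Q_\alpha+W_\alpha$.
3. We have
$$|S|+\sum_\alpha\left(|Y_\alpha|+\dim\frac{P_\alpha+W_\alpha}{P_\alpha}+\dim\frac{Q_\alpha+W_\alpha}{Q_\alpha}\right)\le2G .$$

They hold at $t=0$. Enlarging $P_\alpha$ or $Q_\alpha$ never increases the displayed dimensions, so they also survive an increase of $t$. Let $v$ be a variable deduced in round $t$.

Suppose that its butterfly is inside a block. If the block is outside $S$, the variables used lie in $K_{t-1}$, so $v\in K_t$. If $v$ is a variable of a port $\alpha$, it lies in $P_\alpha$ whether or not the block is in $S$. The invariants persist. They also persist if the butterfly is in the subtree of a port in $D_t$.

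Suppose next that the butterfly is at a node of order less than $k$ in the subtree of a shut port $\alpha$. Its variables have order at most $k$, so $v\in P_\alpha+W_\alpha$. An update is needed in only two cases.

- If $v=x_\alpha(w)$ with $w\notin B_\alpha(t)\cup S$, add $w$ to $S$.
- If $v$ is a border variable outside the span of $Y_\alpha$, add $v$ to $Y_\alpha$.

In either case $v\notin P_\alpha$ before the update. Otherwise some nonzero sum of at most $|Y_\alpha|+1$ border variables would involve at most $|S|+1$ blocks outside $B_\alpha(t)$, contrary to (H). After the update $v\in P_\alpha$. The first dimension in invariant 3 therefore falls by one, which pays for the added element.

Finally, suppose that the butterfly is at a node of order at least $k$ below a shut port $\alpha$. Then $v\in Q_\alpha+W_\alpha$. If $v$ is a border variable outside the span of $Y_\alpha$, add it to $Y_\alpha$. By (F) it was not in $Q_\alpha$, so the second dimension falls by one. The invariants thus hold through round $t_0$.

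*Step 4: counting.* At time $t_0$, a known message bit is of one of three kinds.

- It lies below a port in $D_{t_0}\setminus D$. These ports begin with $0^b$ and account for at most $2^{-b}N$ leaves.
- It lies below a port in $D$. The mean of $1-Z$ over the leaves below $\alpha$ is $1-Z_\alpha$, and message leaves have $1-Z\ge1/2$. By (3), the number of these message leaves is at most
$$2^{n-m+1}\sum_{\alpha\in D}(1-Z_\alpha(z))\le 2^{n-m+1}\Phi_{m,1}(z)/\tau=o(N).$$
- It lies below a shut port. Only $o(N)$ leaves have order less than $k$, because $k=o(n-m)$. The other known message leaves lie in $Q_\alpha+W_\alpha$. Message leaves are independent modulo the frozen leaves, so there are at most $\sum_\alpha(|Y_\alpha|+\dim W_\alpha)\le3G$ of them.

This bounds the number of known message bits by $\xi N$.

The blocks in $S$ contain at most $2G\cdot2^m=o(N)$ code bits. Every other recovered code bit is also recovered by the assisted process. The blocks are independent and their number tends to infinity. By Lemma 8(b) and Chebyshev's inequality, the assisted process recovers at most $\xi N/2+o(N)$ erased code bits with probability $1-o(1)$. ∎

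## V. Upper Bounds

### A. A Pruned Schedule

For $\theta=P_{\mathrm e}/N$, the next bound is essentially that of [6]. We include the proof to obtain its dependence on $M$.

**Theorem 2.** *For the codes and channel of Theorem 1, all message bits are known after $M^{\beta(z)+o(1)}$ rounds, without guesses, with probability at least $1-N\theta-o(1)$.*

*Proof:* Call a node *busy* if its subtree has a message leaf and $Z_\omega(z)\ge N^{-2}$. Except with probability $N\theta+(n+1)/N$, the set $\mathcal E_\omega$ is empty at every message leaf and at every node with $Z_\omega(z)<N^{-2}$. Assume this.

After $n$ rounds, all nodes with only frozen leaves are fully known. We then traverse the tree recursively, arriving at $\omega$ with its variables outside $\mathcal E_\omega$ known. A leaf, or a node that is not busy, is fully known on arrival. At any other node we spend one round passing to $\omega0$ and recurse, spend one round passing to $\omega1$ and recurse, and spend one round recovering $\omega$. Once the root is known, $n$ more rounds give the leaves.

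It remains to count the busy nodes. Each letter maps $Z$ to at least $Z^2$, so a busy node of depth $i$ has $Z_\omega^{2^{n-i}}\le\theta\le1/2$. Together with $Z_\omega\ge N^{-2}$, this gives
$$2^i\le2nM,\qquad Z_\omega(1-Z_\omega)\ge N^{-4}.$$
There are thus at most $N^{4s}\Phi_{i,s}(z)$ busy nodes of depth $i$, and none deeper than $\log(2nM)$. Lemma 2 gives the result, since $s>0$ may be arbitrarily small and $M\ge N^{1/3}$. ∎

**Corollary 1.** *Fix $0<R<C$ and use the $\lfloor RN\rfloor$ most reliable leaves. With probability $1-o(1)$, the number of rounds needed to recover the message lies between $N^{0.36}$ and $N^{0.363}$.*

*Proof:* By Arıkan and Telatar [19], the largest erasure probability among these leaves is $\theta=2^{-N^{1/2+o(1)}}$. Hence $M=N^{1/2+o(1)}$. Apply (3) and Theorems 1 and 2. ∎

### B. Decoding on a Mesh

As in [1], a Thompson circuit has area $A$, runs for $T$ clock cycles, and uses energy $E=qAT$, where $q$ is its switching activity factor.

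**Theorem 3.** *The schedule of Theorem 2 can be executed with $A=O(N\log^2N)$ and $T\le N^{\beta(z)+o(1)}$.*

*Proof:* Only one node of each depth is in progress at a time, so storage can be shared as in [20]. For depth $i$, use a mesh of $2^{n-i}$ constant-size cells. It stores the input of the current node and the result of its left child.

Arrange positions so that successive letters alternately halve the width and the height. The positions $0p$ and $1p$ then occupy two translates of the mesh for depth $i+1$. Place the meshes side by side, with relay cells in the gaps. The total area is $O(N)$. Each of the three operations at a busy node of depth $i$ takes $O(2^{(n-i)/2})$ cycles, by shifting these halves to or from the next mesh.

The list of operations is fixed in advance and has $o(N)$ bits. Issuing an operation takes a number of cycles polynomial in $n$. For every $0<s\le1/4$, the total time is therefore at most
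$$N^{4s+o(1)}\sum_{i\le n}\Phi_{i,s}(z)\,2^{(n-i)/2}\le N^{\beta(z)+4s+o(1)},$$
where we used $\beta(z)>1/2$. The leaves are then obtained from the codeword by the $n$ stages of (1). The mesh encoder of [1] performs these in area $O(N\log^2N)$ and time $N^{1/2+o(1)}$. ∎

## VI. Energy Scaling Near Capacity

**Definition 10.** A *fully parallel message-passing decoder* is a Thompson circuit with a separate input node for each channel output, which obtains all message bits and intermediate variables by the rule of Definition 3. In one clock cycle it may complete chains of at most $N^{o(1)}$ successive deductions. Its layout and control logic are arbitrary. A message bit that is not deduced counts as an error.

Let $\chi=(1-R/C)^{-1}$ be the reciprocal gap to capacity.

**Corollary 2.** *Fix a BEC with $0<z<1$ and a number $P_{\mathrm e}\in(0,1)$, and let $\theta=P_{\mathrm e}/N$. Every fully parallel message-passing decoder for these codes with block error probability bounded away from one has*
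$$T=\Omega(N^{0.72})=\Omega(\chi^{2.57}),\qquad AT=\Omega(N^{1.72}).$$
*There is such a decoder with $AT=O(N^{1.726})$ and block error probability at most $P_{\mathrm e}+o(1)$. For constant switching activity factor, the least energy therefore satisfies*
$$\Omega(\chi^{6.15})\le E\le O(\chi^{6.29}).$$

*Proof:* Here $M=N^{1-o(1)}$. Theorem 1 and the strict inequality $\beta_*>0.72$ give the bound on $T$, and $A\ge N$. Theorem 3 gives the upper bound. For this construction, $N=\Omega(\chi^{3.579})$ by [17], and $N=O(\chi^{3.639})$ by [6], [18]. Substitution gives the bounds in terms of $\chi$. ∎

Under the scaling assumption, the least area-time product is $N^{2-1/\mu+o(1)}$. Even without that assumption, it is polynomially larger than the $N^{3/2+o(1)}$ that suffices for encoding. It is also polynomially smaller than the $N^2$ suggested in [1] for fully parallel decoding. For these codes, a fully parallel message-passing decoder can have energy close to $N^{3/2}$ only if its switching activity factor is polynomially small.

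## VII. Future Work

The main open question is whether Theorem 1 holds for belief propagation on other symmetric channels. Our argument uses constituent codes that return exactly no information. With soft messages, small contributions would have to be controlled over polynomially many rounds.

The theorem does not cover decoders that exchange messages among several stage-permuted graphs, or that make fresh guesses in every round. Nor does it cover larger kernels, or frozen sets chosen specifically for belief propagation. It would be useful to know how much latency each of these changes can remove.

## Appendix A: Counting Unpolarized Nodes

*Proof of Lemma 2:* At a node with value $y$, the two children contribute to $\Phi_{i+1,s}$ the node's own contribution to $\Phi_{i,s}$ multiplied by
$$\bigl(y(1+y)\bigr)^s+\bigl((1-y)(2-y)\bigr)^s.$$
For $s=1$ this factor is $2-2y+2y^2\ge3/2$. So $\Phi_{i,1}$ has growth rate greater than $1/2$.

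For $0<s\le1/4$, the factor tends to $2^s<\sqrt2$ at both endpoints. Choose $a$ so that it is at most $\sqrt2$ outside $(a,1-a)$. Then
$$\Phi_{i+1,s}\le\sqrt2\,\Phi_{i,s}+2U_i,\qquad a(1-a)U_i\le\Phi_{i,1}\le\Phi_{i,s}.$$
The first inequality bounds the growth rate of $\Phi_{i,s}$ by the larger of $1/2$ and the growth rate of $U_i$. The second then forces all three growth rates to be equal. ∎

*Proof of Lemma 3:* Take $a$ from Lemma 2 with $s=1/4$. Let $J=[a,1-a]\cup\{Z_{0^b}(z)\}$. For each $y\in J$ there is an $i\ge1$ with $U_i(y)\ge2^{\beta'i}$, because $\beta(y)>\beta'$. The conditions defining $U_i$ are open, so the same $i$ works near $y$. By compactness we may choose $i=i(y)\le i_0$ for a constant $i_0$.

Call a word *admissible from $y$* if each of its prefixes extends, by at most $i_0$ letters, a prefix $\omega$ with $Z_\omega(y)\in J$. We claim that, for $y\in J$, at least $2^{\beta'(\ell-i_0)}$ words of length $\ell$ are admissible from $y$.

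This is clear for $\ell\le i_0$. For larger $\ell$, begin with any of the at least $2^{\beta'i(y)}$ words counted by $U_{i(y)}(y)$. Each returns to $J$, and the claim follows by induction.

Along admissible words, all values lie within $i_0$ steps of $J$, and hence in a fixed compact subset of $(0,1)$. Prepend $0^b$ to the words admissible from $Z_{0^b}(z)$. For a suitable $\eta$, this gives $\Omega(2^{\beta'\ell})$ steady words of length $\ell$. Running the argument with a slightly larger $\beta'<\beta_*$ absorbs the constant. ∎

## Appendix B: Sharp Thresholds

*Proof of Lemma 4:* Use the coordinate $\Lambda(y)=\ln(y/(1-y))$. In this coordinate, the maps $y\mapsto y^2$ and $y\mapsto2y-y^2$ have derivatives $2/(1+y)$ and $2/(2-y)$. Both are at least one. The pair of letters $10$ has derivative
$$\frac{4}{(1+y)(2-y^2)}\ge\frac43 .$$
Occurrences of $10$ are disjoint, and $\Lambda'\ge4$. Under the hypotheses of (a), therefore,
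$$\Lambda(Z_\rho(y+\Delta))\ge\ln\tau+4\Delta(4/3)^{\sqrt n}\ge2\ln N .$$
Since $1-Z\le e^{-\Lambda(Z)}$, this proves (a).

In (b), the words covered by (a) contribute at most $1/N$. Every other word changes letter at most $2\sqrt n+1$ times, so there are only $N^{o(1)}$ of them.

For these words we use the theorem of Friedgut and Kalai [14]. It gives an absolute constant $c_0$ with the following property. Suppose that an increasing event on $L$ independent bits is invariant under a transitive permutation group, and has probability greater than $\lambda\in(0,1/2)$ at density $y$. Then it has probability greater than $1-\lambda$ at every density at least $y+c_0\log(1/(2\lambda))/\log L$.

In a polar graph of depth $h$, the event that $\mathcal E_\rho$ is nonempty at a leaf $\rho$ is increasing and has probability $Z_\rho(y)$. It is invariant under translations of the $L=2^h$ positions, because the recursion for $\mathcal E$ treats $0p$ and $1p$ symmetrically.

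Take $\lambda=N^{-2\gamma}$, where $\gamma\in(0,1/2)$ satisfies $8c_0\gamma/\epsilon\le\Delta$. For large $n$ we have $\tau>\lambda$. Since $h\ge\epsilon n/4$, the condition $Z_\rho(y)\ge\tau$ then implies $1-Z_\rho(y+\Delta)\le N^{-2\gamma}$. The sum in (b) is at most $N^{-1}+N^{-2\gamma+o(1)}\le N^{-\gamma}$. ∎

## References

[1] C. G. Blake and F. R. Kschischang, "On scaling rules for energy of VLSI polar encoders and decoders," arXiv:1602.04034, 2016. See also "Upper and lower bounds on the computational complexity of polar encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] E. Arıkan, "A performance comparison of polar codes and Reed–Muller codes," *IEEE Commun. Lett.*, vol. 12, 2008.

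[4] N. Hussami, S. B. Korada and R. Urbanke, "Performance of polar codes for channel and source coding," *Proc. IEEE ISIT*, 2009.

[5] A. Alamdar-Yazdi and F. R. Kschischang, "A simplified successive-cancellation decoder for polar codes," *IEEE Commun. Lett.*, vol. 15, 2011.

[6] M. Mondelli, S. A. Hashemi, J. Cioffi and A. Goldsmith, "Sublinear latency for simplified successive cancellation decoding of polar codes," *IEEE Trans. Wireless Commun.*, vol. 20, 2021; arXiv:1909.04892.

[7] H.-P. Wang and I. Duursma, "Log-logarithmic time pruned polar coding," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[8] G. Sarkis, P. Giard, A. Vardy, C. Thibeault and W. J. Gross, "Fast polar decoders: Algorithm and implementation," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[9] U. U. Fayyaz and J. R. Barry, "Low-complexity soft-output decoding of polar codes," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

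[10] A. Eslami and H. Pishro-Nik, "On finite-length performance of polar codes: Stopping sets, error floor, and concatenated design," *IEEE Trans. Commun.*, vol. 61, 2013.

[11] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] C. Blake, "Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture," arXiv:2611.07336, 2026.

[13] M. Peleg, A. Sanderovich and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *Eur. Trans. Telecommun.*, vol. 18, 2007.

[14] E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proc. Amer. Math. Soc.*, vol. 124, 1996.

[15] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

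[16] E. Ordentlich and R. M. Roth, "On the pointwise threshold behavior of the binary erasure polarization subchannels," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[17] S. H. Hassani, K. Alishahi and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[18] M. Mondelli, S. H. Hassani and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[19] E. Arıkan and E. Telatar, "On the rate of channel polarization," *Proc. IEEE ISIT*, 2009.

[20] C. Leroux, I. Tal, A. Vardy and W. J. Gross, "Hardware architectures for successive cancellation decoding of polar codes," *Proc. IEEE ICASSP*, 2011.
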